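# The number of leaves needed by a tree based credible set

Claude

*Autonomous unpublished manuscript*

### Abstract

A joint Highest Posterior Density (HPD) credible set can be reported as a union of leaves of a binary tree. We determine how many leaves this takes, with constants that do not depend on the dimension $d$. The loss is the posterior mass of the symmetric difference with the true HPD set. For every smooth, strongly log-concave posterior that is well conditioned after rescaling the axes, the best axis-parallel tree with $K$ leaves has loss of order $K^{-1/(d-1)}$, uniformly in $d$ and $K$. Oblique splits and linear reparameterisation remove the exponential cost only if the leaves have many facets. Any partition into $K\le e^d$ polyhedra with at most $m\le K$ facets each has loss at least a constant multiple of $\{1+d^{-1}\log K\,\log(e+m/\log K)\}^{-1/2}$, and for Gaussian posteriors a tree attains this order. Below the resulting threshold, a set computed for an approximately Gaussian posterior is asymptotically independent of the HPD set, even if its coverage is exact. The lower bounds apply to every algorithm and every sample size. Overlapping boxes escape them.

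## 1 Introduction

An HPD set is defined by an inequality on the posterior density, and this gives little access to its geometry. Explicit joint credible sets are therefore usually products of intervals or of marginal HPD sets (Besag et al., 1995; Sørbye and Rue, 2011; Chevaux et al., 2026). Lee and Nicholls (2020) propose a richer representation. They fit the density estimation tree of Li et al. (2016) to posterior samples and report the union of the leaves with the highest estimated density. The partitions of Ram and Gray (2011) or Lu et al. (2013) could be used in the same way. Lee and Nicholls judge a set by the posterior mass of its symmetric difference with the true HPD set. When the density cannot be evaluated they tune the tree on coverage alone.

Their aim is a method that keeps working as the dimension grows, and their examples have up to fourteen parameters and a few thousand leaves. We ask how far any method of this kind can go. We set aside the fitting algorithm and study the best set a tree of given size can represent.

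In fixed dimension, box counting gives the approximation rate $K^{-1/(d-1)}$, which underlies the theory of tree estimators for level sets (Scott and Nowak, 2006; Willett and Nowak, 2007). The constants in such arguments depend on $d$, and this matters. A lower bound with constant $d^{-1/2}$ tends to zero with $d$ even at $K=1$, so it says nothing about the cost of a fixed loss. Nor is an exponential cost inevitable. Building on Nazarov (2003), De et al. (2023) show that $2^{\Theta(\sqrt d)}$ facets are necessary and sufficient for one polytope to approximate the ball of Gaussian mass one half to a small fixed accuracy. Gorodzha et al. (2026) review this and related results on single polytopes. The exponential lower bounds for trees that we know of use independent coordinates and splits along those coordinates. O'Donnell and Servedio (2007) treat monotone Boolean functions, and Tan et al. (2022) treat additive regression functions. Posterior distributions rarely have this structure.

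Theorem 1 gives the order of the best loss for axis-parallel trees, for all $d$ and $K$ at once. A loss $\epsilon$ needs $(c/\epsilon)^{d-1}$ leaves and is achieved with $(C/\epsilon)^{d-1}$. Theorem 2 is a lower bound for every partition into convex cells and any posterior correlation structure. It gives a trade-off between the number of cells and the number of facets per cell, which Theorem 3 shows to be sharp for Gaussian posteriors when $K\le e^d$. Theorem 4 shows that smaller partitions carry asymptotically no information about the Gaussian HPD set. Table 1 summarises the consequences.

| Representation | Order of $\log K$ | Theorems |
|---|---|---|
| Axis-parallel tree | $d\log(1/\epsilon)$ | 1 |
| Oblique tree or any partition, $2d$ facets per cell | $d\log(1/\epsilon)$ | 1, 2 |
| The same, $d^2$ facets per cell | $d/(\epsilon^2\log d)$ | 2, 3 |
| The same, no limit on facets | $\sqrt d/\epsilon$ | 2, 3 |
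| Overlapping boxes | at most $\sqrt d/\epsilon$ | 5 |

*Table 1: Number of pieces $K$ needed for a small fixed loss $\epsilon$, for a standard normal posterior as $d\to\infty$.*

Theorems 1 and 2 are proved by moving posterior mass across the HPD boundary without letting it leave its cell. Section 2 sets this up and Section 3 carries it out for boxes. Section 4 constructs a suitable motion inside an arbitrary polyhedron. Gaussian posteriors are treated in Section 5 and overlapping boxes in Section 6, and Section 7 concludes. Standard facts are stated in the Appendix as (A1)–(A5).

## 2 Posteriors, partitions and loss

### 2.1 Conditions and notation

Let $X\sim F$, where $F$ is a posterior distribution on $\mathbb R^d$, $d\ge2$, with density $f=e^{-U}$. Fix $0<\alpha<1$. The HPD set is $Q^\alpha=\{U<u\}$, with $u$ chosen so that $F(Q^\alpha)=\alpha$. The loss of a set $Q$ is
$$L(Q)=F(Q\,\Delta\,Q^\alpha).$$

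**Condition 1.** *The function $U$ is twice continuously differentiable, and $P\preceq\nabla^2U\preceq\kappa P$ everywhere, for some positive definite matrix $P$ and some $\kappa\ge1$.*

**Condition 2.** *Condition 1 holds with a diagonal matrix $P$.*

Every nondegenerate Gaussian satisfies Condition 1 with $\kappa=1$. The condition also holds for a natural exponential family with a Gaussian prior of precision $P$, if the Fisher information is at most $(\kappa-1)P$. The likelihood need not be tractable.

A *partition* is a finite cover of $\mathbb R^d$ by closed convex *cells* with nonempty, disjoint interiors. Cell boundaries have mass zero and are ignored. A *$(K,m)$-set* is a union of cells from a partition with at most $K$ cells, each an intersection of at most $m$ halfspaces. A cell is cut out by the hyperplanes separating it from the other cells, so taking $m\le K$ is no restriction. A *box* is a product of intervals, possibly unbounded, and has $m\le2d$. A tree grown in a truncation box gives a partition of $\mathbb R^d$ after adding $2d$ boxes.

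Below, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\kappa$ and may change from line to line. An invertible affine map preserves HPD sets, the loss and $(K,m)$-sets, and a diagonal one preserves boxes. In proofs we may therefore take $P=I$ and put the mode at the origin. Then
$$\tfrac12|x|^2\le U(x)-U(0)\le\tfrac\kappa2|x|^2,\qquad x\cdot\nabla U\ge\max\{|x|^2,\,U(x)-U(0)\},\qquad|\nabla U|\le\kappa|x|.\tag{1}$$
Integration by parts gives $E|X|^2\le E(X\cdot\nabla U)=d$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$, so
$$f(x)\le(\kappa/2\pi)^{d/2}e^{-|x|^2/2},\qquad F(\text{any ball of radius }\rho)\le(e\kappa\rho^2/d)^{d/2}.\tag{2}$$

### 2.2 Mass near the HPD boundary

Let $S_\delta=\{u<U\le u+\delta\}$ be a shell just outside $Q^\alpha$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma 1.** *Assume Condition 1, standardised as above.*

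*(a) There is a constant $c_0\le1$ such that, where $|U-u|\le c_0\sqrt d$, we have $c\sqrt d\le|x|\le|\nabla U|\le C\sqrt d$.*

*(b) $F(S_\delta)\ge c\delta/\sqrt d$ for $0<\delta\le\sqrt d$.*

*(c) Let $\chi\ge0$ be continuously differentiable, with $\chi$ and $\nabla\chi$ of polynomial growth. For every $\rho>0$,*
$$E[\chi\,1\{|U-u|\le\rho\}]\le C\rho\, d^{-1/2}(\|\chi\|_2+\|\nabla\chi\|_2).$$

Proof: by Eqn. 1 and Markov's inequality, $u-U(0)\le d/(1-\alpha)$. By Eqns 1 and 2, $\alpha\le\{2e\kappa(u-U(0))/d\}^{d/2}$. So $cd\le u-U(0)\le Cd$, and (a) follows from Eqn. 1.

For $\eta\le1$, the $\eta$-neighbourhood of $Q^\alpha$ lies in $\{U\le u+C\eta\sqrt d\}$. By (A1) its mass is at least $\alpha+c\eta$. This gives (b).

Part (c) is trivial for $\rho>c_0\sqrt d$. Otherwise let $g$ be $U-u$ clipped to $[-\rho,\rho]$. The divergence of $x\chi gf$ integrates to zero, so
$$E[\chi\,1\{|U-u|\le\rho\}\,X\cdot\nabla U]=E[g\,\{\chi\,(X\cdot\nabla U-d)-X\cdot\nabla\chi\}].$$
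On the left $X\cdot\nabla U\ge cd$. On the right apply Cauchy–Schwarz, using $|g|\le\rho$, $E|X|^2\le d$ and
$$E(X\cdot\nabla U-d)^2=d+E(X^T\nabla^2U\,X)\le(1+\kappa)d.$$
[End of proof]

### 2.3 Moving mass within cells

Suppose a point of the shell is correctly left out of $Q$. If we move it into $Q^\alpha$ without changing its cell, it becomes a false negative. In high dimension the difficulty is that such a move can shrink mass by a large factor. We therefore make two opposite moves. Their first order effects on mass cancel, and the outward move cannot gain much mass because it ends in a thin shell. Chakrabarti and Regev (2012) use opposite perturbations in a similar spirit in communication complexity.

**Lemma 2.** *Let $Q$ be a union of cells. Let $G\subset W$ be Borel sets of positive mass, with $U>u$ on $G$. Suppose measurable maps $\Phi_-:G\to Q^\alpha$ and $\Phi_+:G\to W$ keep each point in its cell. Suppose there are functions $r_\pm\ge0$ with $r_+r_-\ge1/2$ almost everywhere on $G$ and*
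$$\int_{\Phi_\pm^{-1}(D)}r_\pm\,dF\le3F(D)\quad\text{for all Borel sets }D.\tag{3}$$
*Then $L(Q)\ge F(G)^2/\{72F(W)\}$.*

Proof: if $F(G\cap Q)\ge F(G)/2$ we are done, since $G\cap Q\subset Q\setminus Q^\alpha$. Otherwise $G'=G\setminus Q$ has mass at least $F(G)/2$, and $\Phi_-$ sends it into $Q^\alpha\setminus Q$. By Cauchy–Schwarz and Eqn. 3,
$$\tfrac12F(G')^2\le\int_{G'}r_+\,dF\int_{G'}r_-\,dF\le9F(W)L(Q).$$
[End of proof]

## 3 Credible sets from axis-parallel trees

### 3.1 The optimal loss

**Theorem 1.** *Assume Condition 2, and let $d\ge2$ and $K\ge1$.*

*(a) Every union $Q$ of cells from a partition into at most $K$ boxes has $L(Q)\ge cK^{-1/(d-1)}$.*

*(b) Some union $Q$ of leaves of an axis-parallel binary tree with at most $K$ leaves has $L(Q)\le CK^{-1/(d-1)}$.*

Proof of (a): we construct the two moves and then show that they apply to a fixed fraction of the shell.

*The moves.* For $x$ in a box $A$, let $\psi_i(x)$ be the distance from $x_i$ to the nearer end of the $i$th side of $A$, capped at one. Let $s(z)$ be $z$ clipped to $[-1,1]$, and put
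$$s_i=s(\partial_iU),\qquad v=(\psi_is_i)_{i\le d},\qquad a=v\cdot\nabla U.$$
Then $|v|^2\le\sum_i\psi_is_i^2\le\min(a,d)$, and $v$ is $2\kappa$-Lipschitz on $A$.

Let $\tau=1/(10\kappa\sqrt d)$ and $0<t\le\tau$. The maps $x\mapsto x\pm tv(x)$ send $A$ injectively into itself. They multiply mass locally by $r_\pm=|\det(I\pm t\nabla v)|\,f(x\pm tv)/f(x)$. The Hessian bound gives
$$r_+r_-\ge(1-4\kappa^2t^2)^de^{-\kappa t^2d}\ge\tfrac12,\qquad|U(x\pm tv)-U(x)\mp ta|\le ta/20.\tag{4}$$

Either move changes $a$ by a factor between $1/2$ and $2$. To see this, write $a=\sum_i\psi_i\,\omega(\partial_iU)^2$, where $\omega(z)=\min(|z|,|z|^{1/2})$ is 1-Lipschitz. With the $\psi_i$ held fixed, $\sqrt a$ changes by at most $\kappa t|v|\le\sqrt a/10$. Each $\psi_i$ changes by at most $t\psi_i$.

Put $h=\eta_1K^{-1/(d-1)}$, with a small constant $\eta_1$ chosen below. Let $\delta=\tau hd/2$ and $G=S_\delta\cap\{a\ge hd\}$. On the part of $G$ where $2^jhd\le a<2^{j+1}hd$, define $\Phi_\pm(x)=x\pm tv$ with $t=2^{-j}\tau$. Then $2\delta\le ta<4\delta$. By Eqn. 4, $\Phi_-$ maps $G$ into $Q^\alpha$, and $\Phi_+$ maps $G$ into $W=\{|U-u|\le6\delta\}$. The value of $a$ at an image point leaves at most three possibilities for $j$, so Eqn. 3 holds.

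Lemma 1 gives $F(W)\le Ch$ and $F(S_\delta)\ge c_1h$ for a constant $c_1$. By Lemma 2 it remains to show that $F(G)\ge c_1h/2$.

*Few points have many small partial derivatives.* Let $g(z)=\prod_i|s(z_i)|^{-1/2}$, which is nonincreasing along rays from the origin. The change of variables $z=\nabla U(x)$ has Jacobian at least one. Along a ray $z=\rho\theta$ with $|\theta|=1$ we have $dU/d\rho=\rho\,\theta^T(\nabla^2U)^{-1}\theta\ge\rho/\kappa$. By Lemma 1(a), the ray therefore meets the image of $S_\delta$ in an interval of length at most $Ch$, contained in $[\rho_0,\rho_1]=[c\sqrt d,C\sqrt d]$. The integral of $g(\rho\theta)\rho^{d-1}$ over this interval is at most
$$Ch\,g(\rho_0\theta)\rho_1^{d-1}\le C^dh\int_0^{\rho_0}g(\rho\theta)\rho^{d-1}d\rho.$$
Since $f\le C^d$, it follows that
$$\int_{S_\delta}\prod_i|s_i|^{-1/2}\,dF\le C^dh\,e^{\rho_0^2}\int_{\mathbb R^d}g(z)e^{-|z|^2}dz\le C^dh.$$
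By Markov's inequality there is a constant $\eta_0$, not depending on $\eta_1$, such that $S_\delta\cap\{\prod_i|s_i|<\eta_0^d\}$ has mass at most $c_1h/4$.

*Few points are close to many faces.* We have $s_i^2(1+\psi_i/h)\le\exp(\psi_is_i^2/h)$. So if $a<hd$ and $\prod_i|s_i|\ge\eta_0^d$, then $\prod_i(1+\psi_i/h)^{-2}\ge(\eta_0^4/e^2)^d$. The integral of $(1+\psi_i/h)^{-2}e^{-x_i^2/2}$ along the $i$th side of a box is at most $2h+\sqrt{2\pi}h^2\le5h$. By Eqn. 2, the total mass of these points is at most
$$K(Ch/\eta_0^4)^d=h\,\eta_1^{d-1}(C/\eta_0^4)^d.$$
If $\eta_1$ is small enough, this is at most $c_1h/4$ for every $d\ge2$. This proves (a).

Proof of (b): let $h\le1$ be a power of two, and take a grid of cubes of side $h$ with a uniformly random offset. The centre of the cube containing $X$ is $X+V$, where $V$ is uniform on $[-h/2,h/2]^d$ and independent of $X$. Put
$$u_1=E\{U(X+V)-U(X)\}\in[0,\kappa d],\qquad Y=U(X+V)-U(X)-u_1.$$
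Let $Q$ be the union of the cubes whose centres lie in the convex set $D=\{U<u+u_1\}$. If $X\in Q\,\Delta\,Q^\alpha$ then $|U(X)-u|\le|Y|$.

Let $\sigma=h\sqrt d$. The pair $(X,V/h)$ satisfies the Poincaré inequality with constant one, and in these variables $\|\nabla Y\|_4\le C\sigma$. Applying the inequality to $Y$ and $Y^2$ gives $\|Y\|_4^4\le\|\nabla Y\|_4^4+4\|Y\|_4^2\|\nabla Y\|_4^2$, so $\|Y\|_4\le C\sigma$.

Define $\chi(x)=1+E(Y^2\mid X=x)/\sigma^2$. Then $\|\chi\|_2\le C$. Also $|\nabla\chi|\le\kappa\chi$, because $|\nabla_xY|\le\kappa\sigma/2$. Chebyshev's inequality given $X$, followed by Lemma 1(c), bounds the loss averaged over the offset by
$$4\sum_{j\ge0}4^{-j}E[\chi\,1\{|U-u|\le2^j\sigma\}]\le Ch.$$
Fix an offset with $L(Q)\le Ch$.

The set $D$ lies in a ball of radius $C\sqrt d$. With $2d$ splits, cut out a cube that contains $Q$ and is aligned with the grid, whose side is a power of two between $1$ and $C\sqrt d$. Then repeatedly bisect, in all $d$ coordinates, each cube of side greater than $h$ that meets $\partial D$. The set $Q$ is a union of leaves of this tree.

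Surface area is monotone on convex sets. So for $h'\le1$, the $h'\sqrt d$-neighbourhood of $\partial D$ has volume at most $C^dh'$, and at most $C^d(h')^{1-d}$ cubes of side $h'$ meet $\partial D$. Each of the $O(\log d)$ coarser levels has at most $C^d$ such cubes. Summing over levels, the tree has at most $(C_2/h)^{d-1}$ leaves for a constant $C_2$. Take the smallest $h$ for which this is at most $K$. If there is none, then $C_2K^{-1/(d-1)}>1$ and the claim is trivial. [End of proof]

### 3.2 Sample size

Only the selected leaves of a tree need to be counted.

**Corollary 1.** *Under Condition 2, a union $Q$ of at most $n$ leaves of an axis-parallel tree of any size has $L(Q)\ge cn^{-1/(d-1)}$.*

Proof: keep only the splits that have selected leaves on both sides. They divide $\mathbb R^d$ into at most $n$ boxes, each containing at most one selected leaf. Cut each such leaf out with at most $2d$ further splits. Now apply Theorem 1(a) with $K=(2d+1)n$, noting that $(2d+1)^{1/(d-1)}\le5$. [End of proof]

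The estimator of Lee and Nicholls accumulates leaves that contain samples. It therefore needs at least $(c/\epsilon)^{d-1}$ samples to reach loss $\epsilon$, whatever the bandwidth, truncation or splitting rule.

## 4 Credible sets from polyhedral partitions

One might hope to do better by rotating the parameters, by using oblique splits, or by abandoning the tree structure. The coordinatewise moves of Section 3 are then unavailable, as facets can meet at arbitrarily small angles. We replace them with a move whose Jacobian does not depend on the angles.

### 4.1 A motion inside a polyhedron

Let $A=\{x:n_i\cdot x\le\beta_i,\ i=1,\dots,m\}$ be a cell. Fix $\mu\in\mathbb R^d$ and $R>1$, and put $\theta=1/R$. Among all representations of $x\in A$ as
$$x=\theta w+(1-\theta)w',\qquad w,w'\in A,\tag{5}$$
choose the one with $w$ nearest to $\mu$. Call this point $w(x)$, and put $v(x)=x-w(x)$. For a set $\mathcal I$ of indices, let $\Pi_{\mathcal I}$ be the orthogonal projection onto the span of $\{n_i:i\in\mathcal I\}$.

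Masuda et al. (2021) make a related selection, with $\theta=1/2$ and a linear objective, to construct diagonals of polytopes. The piecewise affine structure in part (b) below is standard in parametric quadratic programming (Bemporad et al., 2002).

**Lemma 3.** *(a) We have $|w-\mu|^2\le(x-\mu)\cdot(w-\mu)$ and $|v|\le|x-\mu|$.*

*(b) The cell is a finite union of polyhedra on each of which $w$ is affine. Each has an index set $\mathcal I$, of size $k$ say, such that $\nabla w$ has $k$ eigenvalues equal to $R$ and $d-k$ equal to zero, and $w(x)=w_{\mathcal I}(\Pi_{\mathcal I}x)$. The Borel function $w_{\mathcal I}$ depends only on $A$, $\mu$, $R$ and $\mathcal I$.*

*(c) For $-1<t<1/(R-1)$, the map $x\mapsto x+tv(x)$ is a bijection of $A$.*

Proof: the points $w$ allowed in Eqn. 5 form the polyhedron
$$R\,n_i\cdot x-(R-1)\beta_i\le n_i\cdot w\le\beta_i,\qquad i=1,\dots,m.\tag{6}$$
It contains $x$, so its nearest point to $\mu$ satisfies $v\cdot(w-\mu)\ge0$. This gives (a).

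A representation is the chosen one if and only if there are index sets $\mathcal I,\mathcal I'$ and nonnegative multipliers with
$$w-\mu=\sum_{i\in\mathcal I}\lambda_in_i-\sum_{i\in\mathcal I'}\lambda'_in_i,\qquad n_i\cdot w'=\beta_i\ \ (i\in\mathcal I),\qquad n_i\cdot w=\beta_i\ \ (i\in\mathcal I').\tag{7}$$
By Carathéodory's theorem, the vectors in the two sums may be taken linearly independent. For fixed $(\mathcal I,\mathcal I')$, Eqns 5 and 7 then determine $w$ and the multipliers as affine functions of $\Pi_{\mathcal I}x$. The points $x$ where this solution satisfies Eqn. 6 and has nonnegative multipliers form a polyhedron.

The matrix $\nabla w$ vanishes on the kernel of $\Pi_{\mathcal I}$, and $(\nabla w)^Tn_i=Rn_i$ for $i\in\mathcal I$. This gives the eigenvalues. By Eqn. 7, $w$ is still the nearest point if we drop the lower constraints with $i\notin\mathcal I$ from Eqn. 6. The relaxed problem involves $x$ only through $\Pi_{\mathcal I}x$, and does not involve $\mathcal I'$. Let $w_{\mathcal I}$ be its solution, or $\mu$ where it is infeasible. This proves (b).

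For (c), observe that $\theta$ does not appear in Eqn. 7. Let $\Gamma$ be the set of pairs in $A\times A$ that satisfy it. For every $\theta'\in(0,1)$, existence and uniqueness of nearest points show that $(w,w')\mapsto\theta'w+(1-\theta')w'$ is a bijection from $\Gamma$ to $A$. Finally, $x+tv=\theta'w+(1-\theta')w'$ with $\theta'=\theta-t(1-\theta)$, which lies in $(0,1)$. [End of proof]

Given a partition, we apply this construction in every cell $A$, with a common $R$ and with $\mu=E(X\mid X\in A)$. Then $\mu$, $w$, $v$, $\mathcal I$ and $k$ are functions of $x$, defined almost everywhere. For $t$ as in Lemma 3(c), a change of variables gives
$$\int_Ag(x+tv)\,r_t\,dF=\int_Ag\,dF,\qquad r_t=(1+t)^{d-k}(1+t-tR)^k\,\frac{f(x+tv)}{f(x)}.\tag{8}$$

### 4.2 The effect of the active facets

The field $v$ is the dilation $x-\mu$ less a correction $w-\mu$. The correction is determined by the labels of $k$ facets and by $k$ linear functions of $x$. We show that it must then be small. The count over labels is the one used in sample compression (Littlestone and Warmuth, 1986).

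**Lemma 4.** *Let $\Pi$ be an orthogonal projection of rank $k$, and let $\mathbf e$ be a Borel function of $\Pi X$ with $|\mathbf e|\le1$. For any cell $A$, with conditional mean $\mu$,*
$$E\big[e^{((X-\mu)\cdot\mathbf e)^2/16}\,\big|\,X\in A\big]\le2\cdot4^k,\qquad E\big[e^{(\nabla U\cdot\mathbf e)^2/(8\kappa^2)}\big]\le2\cdot4^k.$$

Proof: for the first bound, condition throughout on $X\in A$, and let $f_A$ be the conditional density. Let $g$ be the density of $Z=\Pi X$, and put $\nu(z)=E(X\mid Z=z)$. Strong convexity gives, for any vector $y$,
$$f_A\big(\tfrac{x+x'}2\big)^2\ge f_A(x)f_A(x')e^{|x-x'|^2/4}\ge f_A(x)f_A(x')e^{y\cdot(x-x')-|y|^2}.$$
Apply (A2) on the fibres of $\Pi$ over $z$, $z'$ and their midpoint. Then use Jensen's inequality and take $y=\{\nu(z)-\nu(z')\}/2$. The result is
$$g\big(\tfrac{z+z'}2\big)\ge\sqrt{g(z)g(z')}\;e^{|\nu(z)-\nu(z')|^2/8}.$$
Dropping the exponential and integrating over $z'$ shows that $\sqrt{g(z)}\int\sqrt g\le2^k$ for all $z$. If $Z'$ is an independent copy of $Z$, we obtain
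$$Ee^{|\nu(Z)-\mu|^2/8}\le Ee^{|\nu(Z)-\nu(Z')|^2/8}\le(\sup g)\Big(\int\sqrt g\Big)^2\le4^k.$$
By (A1) and (A3), $Y=(X-\nu(Z))\cdot\mathbf e$ satisfies $E(e^{Y^2/4}\mid Z)\le\sqrt2$. The first bound follows, since $((X-\mu)\cdot\mathbf e)^2\le2Y^2+2|\nu(Z)-\mu|^2$.

For the second bound, work under $F$. Given $Z$, the function $\nabla U\cdot\mathbf e$ is $\kappa$-Lipschitz. Its conditional mean is $E(\Pi\nabla U\mid Z)\cdot\mathbf e$, because derivatives of $f$ along a fibre integrate to zero. The vector $\Pi\nabla U$ is centred and $\kappa$-Lipschitz, so $Ee^{|\Pi\nabla U|^2/(4\kappa^2)}\le2^{k/2}$ by (A1) and (A3). Apply Jensen's inequality and split the square as before. [End of proof]

Write $\bar\mu=EX$, so that $|\bar\mu|^2\le d$. Let $\phi(k)=k\log(e+m/k)$, with $\phi(0)=0$. This is an increasing function.

**Lemma 5.** *For a partition with at most $K$ cells, each with at most $m$ facets, and any $R>1$,*
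$$Ee^{|\mu-\bar\mu|^2/2}\le K,\qquad Ee^{|w-\mu|^2/16-5\phi(k)}\le3,$$
$$E\exp\Big\{\frac{|w-\bar\mu|^2+|\nabla U\cdot(w-\bar\mu)|}{144\kappa^2}-5\phi(k)\Big\}\le3K.$$

Proof: let $y$ be the value of $\mu-\bar\mu$ on a cell $A$. Jensen's inequality and (A1) give $F(A)e^{|y|^2}\le Ee^{y\cdot(X-\bar\mu)}\le e^{|y|^2/2}$. Summing $F(A)e^{|y|^2/2}\le1$ over cells gives the first bound.

Fix $A$ and $\mathcal I$. Let $\mathbf e$ be the unit vector along $w_{\mathcal I}(\Pi_{\mathcal I}X)-\mu$, or zero if that vector vanishes. On the event that $\mathcal I$ is the index set of $X$, Lemma 3(a) gives $|w-\mu|\le(X-\mu)\cdot\mathbf e$. Now apply Lemma 4 and sum over $\mathcal I$. There are at most $(em/k)^k\le e^{2\phi(k)}$ sets of size $k$, and $\sum_k2\cdot4^ke^{-3\phi(k)}\le3$. This gives the second bound.

Let $\zeta$ be the component of $\nabla U$ along $w-\bar\mu$. The second part of Lemma 4, summed over both $A$ and $\mathcal I$, gives $Ee^{\zeta^2/(8\kappa^2)-5\phi(k)}\le3K$. The numerator in the third bound is at most $\zeta^2+3|w-\mu|^2+3|\mu-\bar\mu|^2$. Hölder's inequality with three equal exponents completes the proof. [End of proof]

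From now on $K\ge3$, and
$$H=\log K,\qquad\Lambda=\log(e+m/H).$$
We always take $R=b\Lambda$ with $b\ge e$. Considering $k\le H/R$ and $k>H/R$ separately gives
$$\phi(k)\le(k+H/R)\log(e+mR/H)\le\frac{3\log b}{b}\,(Rk+H).\tag{9}$$

### 4.3 A lower bound on the loss

**Theorem 2.** *Assume Condition 1, and let $d\ge3$, $K\ge3$ and $1\le m\le K$. Every $(K,m)$-set $Q$ satisfies*
$$L(Q)\ge c\,K^{-40/d}\Big(1+\frac{\log K\,\log(e+m/\log K)}{d}\Big)^{-1/2}.$$

Proof: put
$$q=K^{2/d},\qquad M=\sqrt{d+H\Lambda},\qquad b=C_1q^4,\qquad B=b^2M,$$
where $C_1$ is a sufficiently large constant. The constants $c,C$ in this proof do not depend on $C_1$. Note that $H\le dq$. It is enough to show that $L(Q)\ge c\sqrt d/(b^5M)$.

**Case 1: $B\le d$.** Put $R=b\Lambda$, $t=1/B$ and $\ell=B/\sqrt d$. Since $m\le K$ we have $\Lambda\le2H$, and so
$$tR\le\sqrt2/b,\qquad t^2d\le b^{-4},\qquad b^2\le\ell\le\sqrt d\le d/b^2.\tag{10}$$
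Let $\delta=td/b$ and $W=\{|U-u|\le btd\}$. By Lemma 1, $F(S_\delta)\ge c/(b\ell)$ and $F(W)\le Cb/\ell$. We apply Lemma 2 with $\Phi_\pm(x)=x\pm tv$ and $r_\pm=r_{\pm t}$. Eqn. 3 follows from Eqn. 8.

*The set $G$.* After removing mass at most $Ce^{-\ell}$ from $S_\delta$, we have
$$|w-\mu|^2\le C(\phi(k)+\ell),\qquad\nabla U\cdot(w-\bar\mu)\le C(H+\phi(k)+\ell),\qquad|\mu|^2\le Cdq,\tag{11}$$
$$|x-\mu|^2\ge d/(e^3\kappa q),\qquad\nabla U(\mu)\cdot(x-\mu)\ge-C\sqrt{dq\ell},\tag{12}$$
$$\nabla U\cdot(x-\bar\mu)\ge d-CB.\tag{13}$$
Eqn. 11 follows from Lemma 5 and Markov's inequality. The first part of Eqn. 12 fails only on $K$ balls, of total mass at most $e^{-d}$ by Eqn. 2. The second part follows from (A1) within each cell, as $|\nabla U(\mu)|\le\kappa|\mu|$.

For Eqn. 13, let $y=x-\bar\mu$ and $\eta=d^{-1/2}$. The ratio $(1+\eta)^df(x+\eta y)/f(x)$ has mean one, so it exceeds $e^\ell$ with probability at most $e^{-\ell}$. On $S_\delta$ we have $|y|^2\le Cd$, so its logarithm is at least $\eta(d-\nabla U\cdot y)-C$. Since $\ell/\eta=B$, Eqn. 13 follows.

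At the remaining points, $|v|^2\le|x-\mu|^2\le Cdq$ and $|\nabla U|\le C\sqrt d$. Either move changes $U$ by at most $Ctdq$, so both $\Phi_\pm(x)$ lie in $W$. By Eqn. 8, the remaining points with $r_->b^3$ have mass at most $F(W)/b^3$. Remove these too, and call what is left $G$. The total mass removed is at most $C/(b^2\ell)$, so $F(G)\ge c/(b\ell)$.

*Few facets are active on $G$.* By Eqns 8 and 10,
$$3\log b\ge\log r_-\ge t\,(Rk/2-d+\nabla U\cdot v)-1.$$
Eqns 11 and 13 give $d-\nabla U\cdot v\le C(B+H+\phi(k))$. For large $C_1$, Eqn. 9 lets us absorb the term in $\phi(k)$. We obtain
$$Rk\le C(B\log b+H),\qquad\text{and hence}\qquad|w-\mu|^2\le Cdq(\log b)^2/b.\tag{14}$$

*The inward move crosses the boundary.* Strong convexity gives $(\nabla U(x)-\nabla U(\mu))\cdot(x-\mu)\ge|x-\mu|^2$. By Eqns 10, 12 and 14,
$$\nabla U\cdot v\ge|x-\mu|^2+\nabla U(\mu)\cdot(x-\mu)-|\nabla U|\,|w-\mu|\ge\frac dq\Big(\frac1{e^3\kappa}-C\,\frac{q^{3/2}\log b}{\sqrt b}\Big)\ge\frac{cd}q.$$
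The last step uses $q\le b^{1/4}$ and $b\ge C_1$. Since $t\le b^{-2}$, it follows that
$$U(x-tv)\le u+td\,(1/b-c/q+Ctq)<u.$$

*The two moves balance.* By Eqn. 8,
$$\log(r_+r_-)\ge-2t^2(d+R^2k)-\kappa t^2|v|^2.$$
By Eqns 10 and 14, $t^2R^2k\le C(tR\log b+t^2RH)\le C(\log b)/b$. The other terms are at most $Cq/b^4$ in size. So $r_+r_-\ge1/2$ on $G$.

Lemma 2 now gives $L(Q)\ge c/(b^3\ell)=c\sqrt d/(b^5M)$.

**Case 2: $B>d$.** Here a volume argument is enough. Let $\delta=\eta K^{-2/(d-2)}$ for a small constant $\eta$. In each unselected cell $A$ that meets $S_\delta$, fix a point $x_A\in A\cap S_\delta$. Suppose $x\in A\cap S_\delta$ and $|x-x_A|^2>4d\delta$. By strong convexity, the point $(1-1/d)x+x_A/d$ of $A$ has $U<u$. This contraction increases the density and has Jacobian $(1-1/d)^d\ge1/4$. Points of $S_\delta$ in selected cells are already errors. So by Eqn. 2 and Lemma 1(b),
$$4L(Q)\ge F(S_\delta)-K(4e\kappa\delta)^{d/2}\ge\delta\big\{c/\sqrt d-(4e\kappa\eta^{1/3})^{d/2}\big\}.$$
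For small $\eta$ this gives $L(Q)\ge cq^{-3}/\sqrt d$ for all $d\ge3$. The claim follows, because $B>d$ means that $1/\sqrt d>\sqrt d/(b^2M)$. [End of proof]

If $m\le2d$ then $H\Lambda\le H+d$, and the theorem gives $L(Q)\ge cK^{-41/d}$. So under Condition 1, axis-parallel trees need exponentially many leaves in every linear parameterisation.

## 5 Gaussian and approximately Gaussian posteriors

In this section we standardise to $F=N(0,I)$. Then $Q^\alpha=\{|x|^2<y_\alpha\}$, where $y_\alpha$ is the $\alpha$-quantile of $\chi^2_d$.

### 5.1 A tree attaining the bound

We use random polytopes of the kind in Nazarov (2003) and De et al. (2023), one family for each block of coordinates.

**Theorem 3.** *Let $F$ be Gaussian, $3\le K\le e^d$ and $1\le m\le K$. There is a binary tree with oblique splits and at most $K$ leaves, each with at most $m$ facets, and a union $Q$ of its leaves with $L(Q)\le C(1+H\Lambda/d)^{-1/2}$.*

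Proof: we may assume $H\Lambda\ge C_0d$ for a large constant $C_0$, as the claim is otherwise trivial. Then $C_0\le\Lambda\le2H\le2d$. Let $J=\lceil4H/\Lambda\rceil$, so that $2\le J\le6H/\Lambda\le d/2$. Divide $x$ into blocks $x^{(1)},\dots,x^{(J)}$ with sizes $d_j$ between $d/(2J)$ and $2d/J$.

Let $N=\lfloor e^{\Lambda/12}\rfloor$, and let $z_N$ be as in (A4). For each block draw independent standard normal vectors $n_{j1},\dots,n_{jN}$, and put
$$Y_j=\max_{i\le N}\,(n_{ji}\cdot X^{(j)})^2/z_N.$$
By (A4), $\|Y_j-|X^{(j)}|^2\|_4\le Cd_j/\Lambda$. Let $\hat Y_j$ be $Y_j$ rounded down to the grid $\{id_j/\Lambda:0\le i\le\lceil\Lambda^2\rceil\}$. The rounding error is at most $d_j/\Lambda+Y_j^2/(\Lambda d_j)$. We can therefore fix the vectors $n_{ji}$ so that each error $\varepsilon_j=\hat Y_j-|X^{(j)}|^2$ has $E\varepsilon_j^2\le Cd_j^2/\Lambda^2$.

The sublevel sets of $Y_j$ are nested polyhedra with normals $\pm n_{ji}$. A tree finds $\hat Y_j$ by testing their halfspaces from the outermost grid level inwards, stopping at the first violation. It has at most $2N\lceil\Lambda^2\rceil+1\le e^{\Lambda/6}$ leaves, each with at most $2N$ facets. Treating the blocks in turn gives at most $e^{J\Lambda/6}\le K$ leaves, each with at most $2NJ\le H(e^\Lambda-e)=m$ facets.

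Let $Q=\{\sum_j(\hat Y_j-E\varepsilon_j)<y_\alpha\}$. Split the blocks into two groups, each holding at least $d/6$ coordinates. Let $\varepsilon'$ and $\varepsilon''$ be the sums of the centred errors in the two groups. By independence, each has variance at most $Cd^2/(J\Lambda^2)\le Cd^2/(H\Lambda)$.

If $X\in Q\,\Delta\,Q^\alpha$, then $|X|^2$ is within $2|\varepsilon'|$ or $2|\varepsilon''|$ of $y_\alpha$. Given the coordinates in either group, $|X|^2$ has a shifted chi-squared density, bounded by $C/\sqrt d$. Hence $L(Q)\le CE(|\varepsilon'|+|\varepsilon''|)/\sqrt d\le C\sqrt{d/(H\Lambda)}$. [End of proof]

For $K\le e^d$ the factor $K^{-40/d}$ in Theorem 2 is bounded below. So for $d\ge3$, the two theorems determine the best Gaussian loss up to constants throughout this range.

### 5.2 Coverage and loss below the threshold

When $H\Lambda$ is small compared with $d$, we can identify the limiting loss exactly.

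**Theorem 4.** *Let $F$ be Gaussian and $K\ge3$. There is a universal constant $C$ such that every $(K,m)$-set $Q$ satisfies*
$$|F(Q\cap Q^\alpha)-\alpha F(Q)|\le C\sqrt{H\Lambda/d}.$$

Proof: we may assume $H\Lambda\le d$. We may also assume $y_\alpha\ge d/2$, since otherwise the left side is at most $\alpha\le8/d$. Take $R=b\Lambda$ with $b$ a large universal constant. Put
$$T=|X|^2,\qquad\xi=X\cdot v-d+Rk,\qquad\xi'=T-d-\xi=X\cdot w-Rk.$$
Differentiate Eqn. 8 at $t=0$, once for general $g$ and twice for $g=1$. This gives
$$E[1_A\,g\,\xi]=E[1_A\,\nabla g\cdot v],\qquad E\xi^2=E[\,|v|^2+d-k+(R-1)^2k\,].\tag{15}$$
Here $g$ is locally Lipschitz with gradient of polynomial growth. Dominated convergence applies because $|v|\le|x-\mu|$.

Taking $g=1$ and summing over cells gives $E(X\cdot w)=R\,Ek$. Lemma 5 and Jensen's inequality give $E|w|^2+E|X\cdot w|\le C(H+E\phi(k))$. By Eqn. 9, for large $b$,
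$$R\,Ek\le CH,\qquad E|w|^2+E|X\cdot w|\le CH.$$
Taking $g=T-d$ gives $E[(T-d)\xi]=2(d-R\,Ek)$. Also $E(T-d)^2=2d$ and $E|v|^2=d-2R\,Ek+E|w|^2$. Expanding the square and using Eqn. 15, the terms in $d$ cancel:
$$E(\xi')^2=E|w|^2+R^2Ek\le CH\Lambda.$$

Now let $g_\alpha$ be the function in (A5). Apply Eqn. 15 with $g=g_\alpha(T)$ and sum over the cells of $Q$. We obtain
$$F(Q\cap Q^\alpha)-\alpha F(Q)=E[1_Q\{2Tg_\alpha'(T)-(T-d)g_\alpha(T)\}]=E[1_Q\{2g_\alpha'(T)\,X\cdot w-g_\alpha(T)\,\xi'\}].$$
By (A5), this is at most $CH/d+C\sqrt{H\Lambda/d}$ in absolute value. [End of proof]

The conclusion carries over to any posterior with a Bernstein–von Mises approximation. Condition 1 is not needed.

**Corollary 2.** *Let $d\to\infty$, and suppose $F$ has a density and its total variation distance from some Gaussian tends to zero. If $Q$ is a $(K,m)$-set with $F(Q)\to\alpha$ and $H\Lambda=o(d)$, then $L(Q)\to2\alpha(1-\alpha)$. This applies to every axis-parallel tree with $e^{o(d)}$ leaves.*

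Proof: let $f_0$ be the Gaussian density. With probability tending to one, $|\log f(X)-\log f_0(X)|\le1$. The variable $\log f_0(X)$ is asymptotically normal on the scale $\sqrt d$. The two HPD thresholds for the log density therefore differ by $o(\sqrt d)$, and the two HPD sets differ by a set of vanishing mass. Apply Theorem 4 and $L(Q)=F(Q)+\alpha-2F(Q\cap Q^\alpha)$. For the last claim take $m=2d$. [End of proof]

## 6 An alternative to partitions

Boxes are much more efficient if they may overlap. We adapt the random construction of Talagrand (1996), which O'Donnell and Wimmer (2007) use to approximate the majority function.

**Theorem 5.** *Suppose Condition 2 holds and the coordinates of $X$ are independent. For every $K\ge2$ there is a union $Q$ of $K$ products of marginal HPD intervals with $L(Q)\le C\sqrt d/\log K$.*

Proof: write $U(x)-U(0)=\sum_iU_i(x_i)$ with $U_i\ge0$, and let $\lambda=\log K/(u-U(0))\ge c\log K/d$. Draw $K$ independent boxes $\prod_i\{U_i\le E_i/\lambda\}$, where the $E_i$ are independent standard exponential variables. Each box contains $x$ with probability $K^{-1}e^{-\lambda(U(x)-u)}$.

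A point outside $Q^\alpha$ is covered with probability at most $e^{-\lambda|U-u|}$. A point inside is missed with probability at most $\exp(-e^{\lambda|U-u|})\le e^{-\lambda|U-u|}$. By Lemma 1(c), the expected loss is at most $Ee^{-\lambda|U-u|}\le C/(\lambda\sqrt d)$. [End of proof]

## 7 Conclusion

For well conditioned posteriors, the cost of a tree based credible set comes from the representation itself. An axis-parallel tree needs between $(c/\epsilon)^{d-1}$ and $(C/\epsilon)^{d-1}$ leaves for loss $\epsilon$, even if the posterior is known exactly. Oblique trees of polynomial depth can save at most a factor of order $\log d$ in the exponent.

The results also bear on how such sets are checked. In the setting of Corollary 2, a set with exact 90% coverage has false positive and false negative masses that both tend to $0.09$. Including each point at random with probability $0.9$ gives the same values. A coverage test cannot detect this. When the loss can be estimated, it should be compared with the baseline $2\alpha(1-\alpha)$.

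We have not optimised the constants, so the bounds describe scaling and give no numerical verdict at a particular dimension. The exponent $40$ in Theorem 2 is not expected to be sharp, although it affects the order only when $\log K/d$ is unbounded. Multimodal posteriors are not covered. Theorem 5 suggests overlapping boxes as a representation in higher dimensions, and it remains open how many are needed when the parameters are dependent.

## Appendix

This appendix states the standard facts used above.

**(A1) Strongly log-concave distributions.** Suppose a density is proportional to $e^{-V(x)-|x|^2/2}$, with $V$ convex and possibly infinite. This form is preserved by conditioning on a convex set or on an orthogonal projection. Such a distribution is the image of a standard normal under a 1-Lipschitz map (Caffarelli, 2000), so it inherits three Gaussian inequalities:

- the Poincaré inequality $\operatorname{Var}g\le E|\nabla g|^2$;
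- $Ee^{\lambda(g-Eg)}\le e^{\lambda^2/2}$ for 1-Lipschitz $g$;
- the $\eta$-neighbourhood of a set of mass $\alpha$ has mass at least $\mathcal N(\mathcal N^{-1}(\alpha)+\eta)$, where $\mathcal N$ is the standard normal distribution function.

The same Poincaré inequality holds for the uniform distribution on a unit interval, and is preserved by products.

**(A2) The Prékopa–Leindler inequality** (Prékopa, 1973). If nonnegative measurable functions on a Euclidean space satisfy $g_0((x+x')/2)^2\ge g_1(x)g_2(x')$ for all $x,x'$, then $(\int g_0)^2\ge\int g_1\int g_2$.

**(A3) Squares of sub-Gaussian vectors.** If $Y\in\mathbb R^k$ satisfies $Ee^{y\cdot Y}\le e^{\sigma^2|y|^2/2}$ for all $y$, then $Ee^{|Y|^2/(4\sigma^2)}\le2^{k/2}$. To see this, average over $y\sim N(0,I/(2\sigma^2))$.

**(A4) Maxima.** Let $Z_N$ be the maximum of $N$ independent $\chi^2_1$ variables, and let $z_N\sim2\log N$ be the $(1-1/N)$-quantile of $\chi^2_1$. The hazard rate of $\chi_1^2$ is at least $1/2$. So for $y>0$ we have $\Pr(Z_N>z_N+y)\le e^{-y/2}$ and $\Pr(Z_N<z_N-y)\le\exp(-e^{y/2})$. Hence $\|Z_N/z_N-1\|_4\le C/\log N$ for $N\ge2$.

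**(A5) The chi-squared Stein equation** (see Gaunt et al., 2017). Let $p_d$ and $G_d$ be the density and distribution function of $\chi^2_d$, and suppose $y_\alpha\ge d/2$. Define
$$g_\alpha(y)=\frac{G_d(\min(y,y_\alpha))\,\{1-G_d(\max(y,y_\alpha))\}}{2y\,p_d(y)}.$$
Since $(2yp_d)'=(d-y)p_d$, we have $2yg_\alpha'-(y-d)g_\alpha=1\{y<y_\alpha\}-\alpha$ for $y\ne y_\alpha$. Moreover $0\le g_\alpha\le C/\sqrt d$ and $|g_\alpha'|\le2/d$, with $C$ universal.

To check these bounds, integrate $(d-y)p_d$ over the tail beyond $y$ that does not contain $d$. This gives $2yp_d\ge|y-d|\min(G_d,1-G_d)$, so $|y-d|\,g_\alpha\le1$. For $|y-d|\le\sqrt d/2$, Stirling's formula gives $yp_d\ge c\sqrt d$. These two facts bound $g_\alpha$. The equation then gives $|g_\alpha'|\le1/y$, which suffices for $y\ge d/2$. For $y<d/2$ we have $g_\alpha=\frac{1-\alpha}2\int_0^1s^{d/2-1}e^{y(1-s)/2}ds$, so $0\le g_\alpha'\le g_\alpha/2\le1/d$.
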